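# The Walsh Spectrum Determines the Phase Transition of the 1-ANT on Sparse Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The runtime of the ant colony algorithm 1-ANT becomes superpolynomial when its evaporation factor $\rho$ is too small. This transition has been studied on a few benchmark functions. We locate it for every *sparse* function: a sum of bounded integer terms, with variance linear in $n$, in which each term reads boundedly many bits and each bit is read by boundedly many terms. Let $w_j$ be the share of the variance due to Walsh coefficients of order $j$, and let

$$\rho^*=\frac1n\,\min_j\,\bigl(w_j\ln^j n\bigr)^{-1/(2j-1)}.$$

With high probability, the time to reach a local optimum is superpolynomial if $\rho=o(\rho^*)$ and polynomial if $C\rho^*\le\rho=o(1/n)$, where $C$ is a constant. For Max-Cut on bounded-degree graphs without isolated vertices, $\rho^*=1/(n\ln^{2/3}n)$, and the time is $\exp((0.1352\ldots+o(1))(n\rho)^{-3/2})$ for $C/(n\ln n)\le\rho=o(\rho^*)$.

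## 1 Introduction

Runtime analysis of Ant Colony Optimization (ACO) aims to explain how the parameters of an algorithm must fit the problem it is given. Neumann and Witt (2006) took up this question for the 1-ANT, which changes its pheromone values only when it accepts a solution. They showed that it coincides with the (1+1) EA if the evaporation factor $\rho$ is large. On OneMax, they proved an exponential lower bound for $\rho=O(n^{-1-\varepsilon})$ and a polynomial upper bound for $\rho=\Omega(n^{-1+\varepsilon})$.

Doerr and Johannsen (2007) simplified the pheromone model and refined the OneMax analysis inside this gap. Doerr, Neumann, Sudholt and Witt (2011) found a similar transition for LeadingOnes and BinVal, near $\rho=1/(n\log n)$ in the present scaling. These three papers are the closest to ours. In all of their functions, each bit has a fixed preferred value. The analysis for minimum spanning trees by Neumann and Witt (2010) uses updates that send the pheromone values straight to their bounds, so it does not meet the transition. To our knowledge, it has not been determined where the transition lies on a problem such as Max-Cut, or which property of a function controls it.

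We answer both questions for sparse functions, assuming $\rho=o(1/n)$. The class contains NP-hard problems, so we study the time $T_{\rm loc}$ to reach a local optimum. We also study the time $T_\alpha$ to exceed the value of an average solution by $n^\alpha$, for fixed $1/2<\alpha<1$. From $\rho$ and the Walsh spectrum we compute a number $\Lambda$. For suitable constants $\beta,C>0$ and every $\varepsilon>0$, we prove that with high probability

$$e^{(1-\varepsilon)\Lambda}-n\le T_{\rm loc}\le e^{(1+\varepsilon)\Lambda}+n^{13}\qquad\text{if }\rho\ge C/(n\ln n),$$

$$e^{(1-\varepsilon)\Lambda}-n\le T_\alpha\le e^{(1+\varepsilon)\Lambda}+n^{12}e^{C/(n\rho)}\qquad\text{if }\rho\ge n^{-1-\beta}.$$

The lower bound on $T_{\rm loc}$ also holds in the second, larger range, and it applies to the optimization time as well.

These bounds give the threshold $\rho^*$ stated in the abstract. They show that OneMax is the first member of an infinite hierarchy: for functions of pure order $j$, the threshold is $1/(n(\ln n)^{j/(2j-1)})$. In particular, some evaporation factors are efficient on OneMax but need superpolynomial time even for a locally optimal cut, on every bounded-degree graph without isolated vertices.

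The mechanism is as follows. Let $e^{-L}$ be the probability of accepting a new solution, and let $\lambda\approx2n\rho$. An acceptance raises the best value and thereby adds about $1$ to $L$. The pheromone update then subtracts about $2\lambda\kappa L$, where $\kappa$ is the share of the variance that is linear under the current distribution. For Max-Cut, $\kappa$ starts at zero. Random fluctuations of the pheromone values raise it to about $2\lambda^2t$ after $t$ acceptances. The resulting equation $L'=1-4\lambda^3tL$ peaks at height $\Theta(\lambda^{-3/2})$.

Such fluctuations are known as genetic drift (Sudholt and Witt, 2019; Doerr and Zheng, 2020). Florescu, Kaufmann, Lengler and Schaller (2024) found a different benefit of drift for the compact GA. The role of the lowest Walsh order resembles that of the information exponent in stochastic gradient descent (Ben Arous, Gheissari and Jagannath, 2021).

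Section 2 defines the algorithm, the functions and $\Lambda$. Section 3 provides tools that hold for all functions. Section 4 proves the runtime bounds. The appendix collects the estimates for sums of locally dependent variables that we need.

## 2 The Algorithm and the Functions

On the construction graph of Neumann and Witt (2006), accepting $x\in\{0,1\}^n$ changes the pheromone value $\tau$ on a 1-edge of bit $i$ to $((1-\rho)\tau+\rho x_i)/(1-\rho+2n\rho)$, restricted to $[1/(2n^2),(n-1)/(2n^2)]$. Following Doerr and Johannsen (2007), we work with the probabilities $p_i=2n\tau$ and with

$$\lambda:=\frac{2n\rho}{1-\rho+2n\rho}.$$

We assume $0<\rho=o(1/n)$ throughout, so $\lambda=(2+o(1))n\rho=o(1)$. Let $P_p$ be the product distribution with marginals $p_i$, and let $E_p$ be its expectation.

**Algorithm 1 (1-ANT)**

1.) Set $p_i:=1/2$ for all $i$.

2.) Construct $x$ according to $P_p$.

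3.) If $x$ is the first solution or $f(x)\ge f(x^*)$, set $x^*:=x$ and $p:=(1-\lambda)p+\lambda x$, and then move each $p_i$ to the nearest point of $[1/n,1-1/n]$.

4.) Go to 2.).

A *step* consists of all constructions up to and including the next acceptance. The *state* after $t$ steps is $(p^t,x^t)$. We put

$$A_t:=\{x: f(x)\ge f(x^t)\},\qquad q_t:=P_{p^t}(A_t),\qquad L_t:=-\ln q_t,$$

with $A_0=\{0,1\}^n$. Thus $x^{t+1}$ has distribution $P_{p^t}(\cdot\mid A_t)$. Given all accepted solutions, the numbers of constructions in the steps are independent and geometric with means $1/q_t$. We drop the index $t$ when the state is fixed.

Fix integers $k\ge1$ and $d\ge2$. A function is *sparse* if it is a sum $f=\sum_I f_I$ with the following properties.

- Each $f_I$ depends only on a nonempty set $I$ of at most $k$ bits and takes integer values in $[-d,d]$.
- Each bit lies in at most $d$ of the sets $I$.
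- Under the uniform distribution, $\operatorname{Var}(f)\ge n/d$.

Examples are OneMax, and Max-Cut and $\pm1$ spin glasses on bounded-degree graphs without isolated vertices.

Two bits are *adjacent* if they lie in a common set $I$. A bit has at most $\Delta:=kd$ neighbors, and flipping it changes $f$ by at most $D:=2d^2$. We write $\bar f$ for the uniform mean of $f$ and $f(p):=E_p(f)$ for its multilinear extension. Note that $\operatorname{Var}(f)=\Theta(n)$.

A *local optimum* is a solution that no single flip improves. Let $T_{\rm loc}$ be the number of constructions until $x^*$ is a local optimum. This is at most the optimization time, with equality if all local optima are global. For a fixed $\alpha\in(1/2,1)$, let $T_\alpha$ be the number of constructions until $f(x^*)\ge\bar f+n^\alpha$.

From the Walsh expansion $f(x)=\sum_S\hat f(S)\prod_{i\in S}(2x_i-1)$, define

$$w_j:=\sum_{|S|=j}\frac{\hat f(S)^2}{\operatorname{Var}(f)},\qquad \xi(Q):=\sum_{j=1}^k w_jQ^j.$$

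Finally, let

$$Q_t:=1-(1-\lambda^2)^t,\quad s_t:=1-\xi(Q_t),\quad \ell_t:=\sum_{r=0}^{t-1}\Bigl(\frac{s_t}{s_r}\Bigr)^{2/\lambda},\quad \Lambda:=\sup_t\ell_t.$$

Asymptotic statements refer to an arbitrary sequence of sparse functions and evaporation factors, and "w.h.p." means with probability $1-o(1)$. Implicit constants depend only on $k$, $d$ and $\alpha$, unless a subscript says otherwise. Minima over $j$ range over the orders with $w_j>0$.

## 3 1-ANT and the Blind Process

We compare the 1-ANT with the *blind process*, which accepts every solution. Two consecutive blind solutions are related by the noise operator of Boolean analysis (see O'Donnell, 2014). This limits how much harder acceptance can become in one step.

Let $\phi_i(x):=(x_i-p_i)/\sqrt{p_i(1-p_i)}$ and $\phi_S:=\prod_{i\in S}\phi_i$. The $\phi_S$ form an orthonormal basis with respect to $P_p$. For a nonempty set $B$ of solutions, let

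$$\operatorname{St}(B):=\sum_S\lambda^{|S|}E_p(\phi_S\mid B)^2\ \ge\ 1.$$

**Lemma 1** *Fix a state, and let $q'(x)$ be the acceptance probability after accepting $x$. If $q'(x)\le uq$ on a nonempty set $B\subseteq A$, then $P_p(B\mid A)\operatorname{St}(B)\le8u$. In particular, $P_p(q'\le uq\mid A)\le8u$ for all $u>0$.*

**Proof:** Draw $x$ from $P_p$ and then $y$ from $P_{(1-\lambda)p+\lambda x}$. The pair has probability

$$P_p(x)P_p(y)\prod_i\bigl(1+\lambda\phi_i(x)\phi_i(y)\bigr).$$

Expanding the product shows that both points lie in $B$ with probability $P_p(B)^2\operatorname{St}(B)$. By symmetry, the event $\{x\in B,\ f(y)\ge f(x)\}$ has at least half this probability.

Enforcing the bounds on the $p_i$ multiplies the probability of each solution by at least $(1-1/n)^n\ge1/4$. Hence the same event has probability at most $P_p(B)\cdot4uq$. $\square$

The probability of a sequence of accepted solutions is at most its blind probability divided by the product of the acceptance probabilities. Let $\mathcal E$ be an event concerning the next $t$ steps which implies that $L\le M$ at the start of each of them. Then

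$$\operatorname{Prob}(\mathcal E)\le e^{tM}\operatorname{Prob}_{\rm blind}(\mathcal E).\tag{1}$$

In the blind process, the bits evolve independently.

Call a bit *saturated* if $p_i\in\{1/n,1-1/n\}$ and *active* otherwise. A bit that has the same value in $W:=\lceil(\ln n)/\lambda\rceil$ consecutive accepted solutions is saturated afterwards. This is the freezing time of Gutjahr and Sebastiani (2008).

**Lemma 2** *In the blind process started from any $p^0$,*

$$\bigl|E\bigl(p_i^t(1-p_i^t)\bigr)-(1-\lambda^2)^tp_i^0(1-p_i^0)\bigr|\le t/n.$$

*For $t\ge W$, bit $i$ is active at time $t$ with probability at most $W((1-\lambda^2)^{t-W}+3t/n)$.*

**Proof:** An unrestricted update multiplies $p_i(1-p_i)$ by $1-\lambda^2$ in expectation. The bounds change it by at most $1/n$. This proves the first claim.

If the bit is active at time $t$, then $x_i^{r+1}\ne x_i^{r+2}$ for some $t-W\le r\le t-2$. Given $p^r$, this has probability at most $2p_i^r(1-p_i^r)+1/n$. Now apply the first claim and sum over $r$. $\square$

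## 4 1-ANT on Sparse Functions

We begin with the size of $\Lambda$. Put

$$b_t:=\frac1\lambda\ln\frac{s_t}{s_{t+1}},\qquad B_{r,t}:=\sum_{u=r}^{t-1}b_u,\qquad\kappa(Q):=\frac{(1-Q)\xi'(Q)}{1-\xi(Q)}.$$

Then $\ell_t=\sum_{r<t}e^{-2B_{r,t}}$ and $\ell_{t+1}=e^{-2b_t}(\ell_t+1)$. We have $1-Q\le1-\xi(Q)\le k(1-Q)$, and convexity gives $\xi'(Q)/\xi'(1)\le\kappa(Q)\le1$. Together with Taylor's formula, this yields

$$0\le b_t=\lambda\kappa(Q_t)+O(\lambda^3),\qquad \max\{\xi'(Q)/k,\ Q^{k-1}\}\le\kappa(Q)\le1.\tag{2}$$

**Lemma 3** *We have $\Lambda=\Theta(\min_j(w_j\lambda^{2j-1})^{-1/j})$, $\Lambda=\Omega(1/\lambda)$ and $\Lambda=o(1/\lambda^2)$. Moreover,*

$$t-r=O(\Lambda(1+B_{r,t}))\quad\text{and}\quad\sum_{r<t}e^{-B_{r,t}}=O(\Lambda).\tag{3}$$

*If the smallest order with $w_j>0$ is a fixed $j\ge2$, and $w_j=\Omega(1)$, then*

$$\Lambda=(c_j+o(1))(2w_j\lambda^{2j-1})^{-1/j},\qquad c_j:=\max_{u\ge0}\ e^{-u^j}\!\int_0^ue^{y^j}\,dy.$$

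**Proof:** Define $\theta$ by $\xi(\lambda^2\theta)=\lambda$. Since $Q^k\le\xi(Q)\le Q$ on $[0,1]$, we have $\lambda\le\lambda^2\theta\le\lambda^{1/k}$. Considering the largest term of $\xi$ shows that $\theta$ has the order of the stated minimum.

For $t\le2\theta$, we have $\xi(Q_t)\le2^k\lambda$ and hence $s_t^{2/\lambda}=\Omega(1)$. Thus $\Lambda=\Omega(\theta)$. For $t\ge\theta$, we have $Q_t\ge\lambda^2\theta/2$. Since $\xi'$ is nondecreasing and $\xi'(Q)\ge\xi(Q)/Q$, (2) gives $b_t=\Omega(1/\theta)$. This proves (3) with $\theta$ in place of $\Lambda$, and therefore also $\Lambda=O(\theta)$.

For the last claim, let $\theta_j:=(2w_j\lambda^{2j-1})^{-1/j}$ and fix $K$. Uniformly for $t=u\theta_j$ with $u\le K+1$, we have $s_t^{2/\lambda}=e^{-u^j+o(1)}$. Hence $\ell_t/\theta_j=e^{-u^j}\int_0^ue^{y^j}dy+o(1)$. For $t\ge K\theta_j$, (2) gives $b_t=\Omega(K/\theta_j)$, so $\ell_t\le\max\{\ell_{\lceil K\theta_j\rceil},O(\theta_j/K)\}$. Choosing $K$ large completes the proof. $\square$

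For OneMax, $\Lambda$ is a geometric series with value $(1+o(1))/(2\lambda)$. For Max-Cut, $w_2=1$, and $c_2=0.5410\ldots$ is the maximum of Dawson's integral. Hence $\Lambda=(c_2/4+o(1))(n\rho)^{-3/2}$.

The proofs use the constants

$$\delta:=\tfrac16\min\{1-\alpha,\ \alpha-\tfrac12\}\le\tfrac1{24},\qquad\gamma:=\frac{\delta}{5D},\qquad\beta:=\frac{\gamma}{100\Delta}.$$

For statements about $T_{\rm loc}$ alone, take $\alpha=3/4$. Put

$$\bar\lambda:=\max\{\lambda,n^{-\beta}\},\qquad N:=\lfloor(1-\gamma)\bar\lambda^{-2}\ln n\rfloor,\qquad h:=\ln N,\qquad V_t:=n(1-\lambda^2)^t.$$

For $t\le N$ and large $n$, we have $V_t\ge n^{\gamma-o(1)}\ge N^{48}$ and $\bar\lambda^2\ge1/N$. The lower bound arises in the first $N$ steps. The upper bounds also require control of the later ones.

### 4.1 Superpolynomial Lower Bounds

For a fixed state, let $g(x):=f((1-\lambda)p+\lambda x)$. This is the expected value of the next solution after accepting $x$, ignoring the bounds on $p$. The coefficient of $\phi_S$ in $g$ is $\lambda^{|S|}$ times that in $f$. Hence $E_p(g)=f(p)$ and $\operatorname{Var}_p(g)\le\lambda\operatorname{Cov}_p(f,g)$.

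The state at time $t\le N$ is *regular* if $L_t\le N^2$ and each of the following holds with additive error at most $V_t^{3/4}$:

$$\begin{aligned}
\textstyle\sum_ip_i(1-p_i)&\approx V_t/4,\\
\operatorname{Var}_p(f)&\approx\operatorname{Var}(f)\,s_t,\\
\operatorname{Cov}_p(f,g)&\approx\operatorname{Var}(f)\bigl(\xi(Q_t+\lambda(1-Q_t))-\xi(Q_t)\bigr).
\end{aligned}\tag{4}$$

The right-hand sides are the values produced by genetic drift alone. The next lemma shows that selection is too weak to change them.

**Lemma 4** *W.h.p., for all $t\le N$, the state is regular and $L_t\le2Nh$. Moreover, w.h.p. each of $x^1,\dots,x^N$ has $\Omega(n)$ improving flips and satisfies $|f(x^t)-\bar f|<n^\alpha$.*

**Proof:** By Lemma 1 with $u=N^{-2}$, w.h.p. $L_{t+1}\le L_t+2h$ for all $t<N$. Then $L_t\le2Nh\le N^2$. By (1), it suffices to show that each other claim fails in the blind process with probability $e^{-\omega(N^3)}$.

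In that process, the variables $2p_i^t-1$ are independent and symmetric, so every solution is uniformly distributed. By Lemma 2, their common second moment is $Q=Q_t+O(t/n)$. With $p=p^t$ and $x=x^{t+1}$, the Walsh expansion gives

$$E\bigl(f(p)^2\bigr)=\bar f^2+\operatorname{Var}(f)\xi(Q),\qquad E\bigl(f(x)g(x)\bigr)=\bar f^2+\operatorname{Var}(f)\xi(Q+\lambda(1-Q)).$$

Therefore (4) holds in expectation with error $O(t)$.

Expand the variance and covariance over intersecting pairs of sets $I,J$. Each resulting term depends on $O(1)$ of the $p_i$ and is $O(\sum_{i\in I}p_i(1-p_i))$ in absolute value. Thus all three left-hand sides of (4) are local sums of size $V_t$ in the sense of the appendix. By Lemma 15, (4) fails with probability $\exp(-\Omega(V_t^{1/2}))$. The same lemma bounds the probability of $|f(x^t)-\bar f|\ge n^\alpha$ by $\exp(-\Omega(n^{2\alpha-1}))$.

Finally, $f$ depends on $\Omega(n)$ bits, by the Efron–Stein inequality. Choose $\Omega(n)$ of them with disjoint closed neighborhoods. In a uniform solution, their flips are improving independently, each with probability at least $2^{-\Delta-1}$. By Chernoff bounds, there are $\Omega(n)$ improving flips except with probability $e^{-\Omega(n)}$. $\square$

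We next measure how far an accepted solution overshoots the previous one. Given $x=x^{t+1}$, define $Y_t$ by choosing $q_te^{-Y_t}$ uniformly between $P_{p^t}(f>f(x))$ and $P_{p^t}(f\ge f(x))$. Given the history up to time $t$, the variable $e^{-Y_t}$ is uniform on $[0,1]$. Hence the $Y_t$ are independent exponential variables with mean $1$.

**Lemma 5** *Fix $\varepsilon>0$. W.h.p., for all $t<N$,*

$$\bigl|L_{t+1}-(1-2b_t)(L_t+Y_t)\bigr|\le\bigl(\varepsilon b_t+O(\bar\lambda^2)\bigr)(L_t+Y_t)+O_\varepsilon(\bar\lambda h).$$

**Proof:** Fix a regular state at time $t$. Put $\sigma^2:=\operatorname{Var}_p(f)=\Theta(V_t)$ and

$$a:=\frac{\operatorname{Cov}_p(f,g)}{\sigma^2},\qquad F:=\frac{f-f(p)}\sigma,\qquad R:=\frac{g-f(p)}\sigma-aF.$$

By (4), Taylor's formula and (2), we have $a=\lambda\kappa(Q_t)+O(\bar\lambda^2)=b_t+O(\bar\lambda^2)$. Choose $a^+=b_t+O(\bar\lambda^2)$ with $a^+\ge\max\{a,\bar\lambda^2\}$, and put $\eta^2:=\bar\lambda a^+$. Under $P_p$, the variables $F$ and $R$ are centered and uncorrelated, and $\operatorname{Var}_p(R)\le\lambda a\le\eta^2$.

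The centered terms of $f$ and $g$ belonging to $I$ are $O(\sum_{i\in I}|x_i-p_i|)$ in absolute value. Hence they form local sums of size $V_t$. Let $\Psi(y):=-\ln(1-\Phi(y))$, where $\Phi$ is the standard normal distribution function. Lemmas 15 and 16 give

$$E_p(e^{yF+uR})=O\bigl(e^{y^2/2+u^2\eta^2/2}\bigr)\qquad(|y|,|u|\le3N),\tag{5}$$

$$-\ln P_p(F\ge y)=\Psi(y)+O(N^{-5})\qquad(y\le3N).\tag{6}$$

Estimate (6) also holds for $F>y$.

We use the following standard properties of the normal tail. We have $0<\Psi''<1$, and hence $(\Psi')^2\le2\Psi$. For $y\ge0$, we have $y^2/2\le\Psi(y)\le y^2/2+\ln(1+y)+O(1)$. For all real $y$,

$$|y\Psi'(y)-2\Psi(y)|\le\tfrac\varepsilon2\Psi(y)+O_\varepsilon(1).\tag{7}$$

Write $A=\{F\ge z\}$, where $z=F(x^t)$, or $z=-\infty$ if $t=0$. Since $L_t\le N^2$, (6) implies $z\le2N$ and $L_t=\Psi(z)+O(N^{-5})$. We claim that, except with probability $O(N^{-2})$, the accepted solution $x$ satisfies

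$$Y_t\le2h,\qquad F\ge-2\sqrt h,\qquad|R|\le\eta\sqrt{8h}.\tag{8}$$

The first bound is immediate. The second follows from (5), since conditioning on $A$ only reduces the lower tail of $F$. For the third, put $z_+:=\max\{z,0\}$ and use $1_A\le e^{z_+(F-z_+)}$. Then (5) gives

$$E_p(e^{uR}\mid A)=O\bigl(e^{L_t-z_+^2/2+u^2\eta^2/2}\bigr)=O\bigl(Ne^{u^2\eta^2/2}\bigr).$$

Apply Markov's inequality with $u=\pm\sqrt{8h}/\eta$. This is admissible because $\eta\ge N^{-3/4}$.

By Lemma 4 and a union bound, we may assume that (8) holds and that the next state is regular. From now on, $F$ and $R$ are evaluated at $x$. The definition of $Y_t$ and (6) give $F\le2N$ and

$$\Psi(F)=L_t+Y_t+O(N^{-5}).$$

The new mean is $g(x)+O(1)$, as the bounds move each $p_i$ by at most $1/n$. By (4), the new standard deviation is $\sigma(1+O(\bar\lambda^2))$. Hence the new standardized threshold $z'$ satisfies

$$z'-F=-(b_t+O(\bar\lambda^2))F+O(\eta\sqrt h).$$

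We have $L_{t+1}=\Psi(z')+O(N^{-5})$ and

$$\Psi(z')=\Psi(F)+\Psi'(F)(z'-F)+O((z'-F)^2).$$

By (7), the term $-(b_t+O(\bar\lambda^2))F\Psi'(F)$ differs from $-2b_t\Psi(F)$ by at most $(\varepsilon b_t/2+O(\bar\lambda^2))\Psi(F)+O_\varepsilon(\bar\lambda)$. Next,

$$\Psi'(F)\cdot O(\eta\sqrt h)=O\Bigl(\sqrt{a^+\Psi(F)\,\bar\lambda h}\Bigr)\le\tfrac\varepsilon2a^+\Psi(F)+O_\varepsilon(\bar\lambda h).$$

Finally, $(z'-F)^2=O(\bar\lambda^2(F^2+h))=O(\bar\lambda^2(\Psi(F)+h))$ by (8). Adding these estimates proves the lemma. $\square$

Solving this recursion determines the acceptance probability throughout the first $N$ steps.

**Theorem 6** *Let $f$ be sparse, $n^{-\beta}\le\lambda=o(1)$, and $\varepsilon>0$ fixed. W.h.p., $|L_t-\ell_t|\le\varepsilon\max\{\Lambda,\ln n\}$ for all $t\le N$.*

**Proof:** Let $\varepsilon\le1/8$ and iterate Lemma 5 from $L_0=0$. This bounds $L_t$ above and below by sums $\sum_{r<t}\omega_r(Y_r\pm O_\varepsilon(\lambda h))$ with deterministic weights satisfying

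$$|\ln\omega_r+2B_{r,t}|\le\varepsilon B_{r,t}+O(\lambda^2(t-r))\le2\varepsilon(1+B_{r,t}).$$

The last inequality uses (3) and $\lambda^2\Lambda=o(1)$. Hence $|\omega_r-e^{-2B_{r,t}}|=O(\varepsilon e^{-B_{r,t}})$. By (3), the weights are bounded and sum to $\ell_t+O(\varepsilon\Lambda)$.

By Bernstein's inequality, $\sum_r\omega_rY_r$ is within $O(\sqrt{\Lambda h}+h)$ of its mean, except with probability $O(N^{-2})$. Thus, w.h.p., for all $t\le N$,

$$|L_t-\ell_t|=O(\varepsilon\Lambda)+O_\varepsilon(\lambda h\Lambda+h).$$

If $\lambda\le(\ln n)^{-1/4}$, then $h\le6\ln(1/\lambda)$ and the last term is $o(\Lambda)$. Otherwise $\Lambda=O(\sqrt{\ln n})$ and $h=O(\ln\ln n)$, so it is $o(\ln n)$. Rescaling $\varepsilon$ completes the proof. $\square$

**Theorem 7** *Let $f$ be sparse, $\lambda=o(1)$, and $\varepsilon>0$ fixed. If $\lambda\ge n^{-\beta}$, then w.h.p. $T_{\rm loc}$ and $T_\alpha$ are at least $e^{(1-\varepsilon)\Lambda}-n$. If $\lambda<n^{-\beta}$, then w.h.p. they are at least $\exp(\Omega(n^\beta))$.*

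**Proof:** By Lemma 4, w.h.p. neither target is reached in the first $N$ steps. It remains to find one expensive step among them.

Let $\lambda\ge n^{-\beta}$. We may assume $\Lambda\ge\ln n$. For $t\ge N/2$, (2) gives $b_t=(1+o(1))\lambda$. Hence $\ell_{N-1}\ge(1-o(1))/(2\lambda)$, and every later $\ell_t$ is at most $\max\{\ell_{N-1},(1+o(1))/(2\lambda)\}$. Therefore $\max_{t<N}\ell_t=(1-o(1))\Lambda$. By Theorem 6, w.h.p. $L_t\ge(1-\varepsilon/2)\Lambda$ at a maximizing time $t$. The next step then needs at least $e^{(1-\varepsilon)\Lambda}$ constructions, except with probability at most $e^{-\varepsilon\Lambda/2}$.

If $\lambda<n^{-\beta}$, iterate Lemma 5 up to $t=\lfloor n^\beta\rfloor<N$. All factors are $1-O(n^{-\beta})$, so w.h.p. $L_t\ge\Omega(\sum_{r<t}Y_r)-O(h)=\Omega(n^\beta)$. We conclude in the same way. $\square$

### 4.2 Upper Bounds

Let $\lambda\ge n^{-\beta}$ from now on. After time $N$, the normal approximation eventually fails. By then, however, the active bits are so rare that they hardly interact.

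Let $U$ be the set of active bits, and let $X\subseteq U$ consist of those with an active neighbor. Put $m:=36\Delta$ and $C:=2^{m+16}$. A state at a time $t\ge1$ is *thin* if $|U|\le n^{2\gamma}$ and $|X|\le m$. Under $P_p$, each bit agrees with $x^*$ with probability at least $\lambda$, and each saturated bit does so with probability $1-1/n$.

Given a new solution $x$, call bit $i$ *live* if it is active or $x_i\ne x_i^*$. A *collision* is a pair of adjacent live bits that are not both active. Let $\operatorname{col}(x)$ be the number of collisions. A bit can enter $X$ only as part of a collision.

The next lemma shows that small acceptance probabilities tend to recover in thin states.

**Lemma 8** *In a thin state, $E_p\bigl((q')^{-1/2}\mid A\bigr)\le\frac12q^{-1/2}+6n^{3/2}e^{C/(2\lambda)}$.*

**Proof:** By Lemma 1, the conditional expectation of $\sqrt{q/q'}$ is at most $\int_0^\infty\min\{1,8/y^2\}\,dy<6$. If $P_p(q'\le16q\mid A)\le2^{-9}$, it is even at most

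$$\frac14+\int_0^\infty\min\{2^{-9},8/y^2\}\,dy=\frac12.$$

It therefore suffices to prove $L\le C/\lambda+3\ln n$ when $P_p(q'\le16q\mid A)>2^{-9}$.

In that case, there is a set $B\subseteq A\cap\{q'\le16q\}$ on which the bits of $X$ are constant and for which $P_p(B\mid A)\ge2^{-9-m}$. Lemma 1 gives $\operatorname{St}(B)\le C$. Let $\nu:=P_p(\cdot\mid B)$, and let $\nu'$ be the product distribution with the same marginals. Then

$$\chi:=\sum_iE_\nu(\phi_i)^2\le C/\lambda.$$

Moreover, $\sum_{|S|\le2}E(\phi_S)^2$ is at most $C/\lambda^2$ under $\nu$ and at most $(1+\chi)^2$ under $\nu'$.

The function $\operatorname{col}$ is a polynomial of degree at most two. It is a sum of indicators with total $P_p$-expectation $O(n^{2\gamma-1})$, each independent of all but $O(1)$ others. Thus $E_p(\operatorname{col}^2)=O(n^{2\gamma-1})$. Expanding in the $\phi_S$ and applying the Cauchy–Schwarz inequality shows that $\operatorname{col}$ has expectation $O(n^{\gamma-1/2}/\lambda)=o(1)$ under both $\nu$ and $\nu'$.

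Let $x[J]$ agree with $x$ on $J$ and with $x^*$ elsewhere, and put

$$\tilde f(x):=f(x[X])+\sum_{i\notin X}\bigl(f(x[\{i\}])-f(x^*)\bigr).$$

If a set $I$ contains no collision, the bits of $I$ where $x$ and $x^*$ differ form a subset of $X$ or a singleton. Then $f_I$ contributes equally to $f(x)$ and $\tilde f(x)$. Hence $|f-\tilde f|=O(\operatorname{col})$. Since $\tilde f$ has the same expectation under $\nu$ and $\nu'$,

$$E_{\nu'}(f)=E_\nu(f)+o(1)\ge f(x^*)-\tfrac12.$$

The values of $f$ are integers and are at most $f(x^*)+Dn$. Thus $\nu'(A)\ge1/(2Dn+2)$. Applying the Cauchy–Schwarz inequality to the density of $\nu'$ with respect to $P_p$ gives

$$\nu'(A)^2\le q\prod_i\bigl(1+E_\nu(\phi_i)^2\bigr)\le qe^{\chi}.$$

Therefore $L\le C/\lambda+2\ln n+O(1)$, as required. $\square$

To keep the state thin, we must show that collisions remain rare after conditioning on acceptance.

**Lemma 9** *Let the state be thin, and let $J$ be a set of saturated bits. The next accepted solution differs from $x^*$ on all of $J$ with probability at most $n^{(\delta-1)|J|}$. It has $j$ disjoint collisions with probability at most $n^{(3\delta-1)j}$.*

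**Proof:** Let $o_i:=P_p(x_i\ne x_i^*)/P_p(x_i=x_i^*)$. This is $1/(n-1)$ for saturated bits and at most $n^\beta$ for active ones. Let $Z$ be the sum of $\prod_{i\in\Gamma}o_i$ over all nonempty connected sets $\Gamma$ of bits.

If $|\Gamma|=c$, at most $m$ edges of a spanning tree of $\Gamma$ join two active bits. Hence $\Gamma$ contains at least $(c-1-m)/\Delta$ saturated bits. A given bit lies in at most $\Delta^{2c}$ connected sets of size $c$. Therefore

$$Z\le\sum_io_i\sum_{c\ge1}(\Delta^2n^\beta)^c\,(n-1)^{-\max\{0,\,(c-1-m)/\Delta-1\}}=O\bigl(n^{2\gamma+\beta(m+\Delta+2)}\bigr).$$

In particular, $1+Z\le n^{3\gamma}$.

Consider a solution $y$ with $f(y)=u<f(x^*)$. Split the bits where $y$ and $x^*$ differ into connected components. Each set $I$ meets at most one component, so the effects of the components on $f$ add up. Some component $\Gamma$ has a negative effect. Resetting it to $x^*$ yields a solution $y'$ with $f(y')\ge u+1$ and $P_p(y)=P_p(y')\prod_{i\in\Gamma}o_i$. Since $(y',\Gamma)$ determines $y$,

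$$P_p(f=u)\le Z\,P_p(f\ge u+1).$$

It follows that $P_p(f\ge f(x^*)-r)\le(1+Z)^rq$ for all integers $r\ge0$.

Resetting the bits of $J$ lowers $f$ by at most $D|J|$. Thus the first probability in the lemma is at most $((1+Z)^D/(n-1))^{|J|}\le n^{(\delta-1)|J|}$. By a union bound over disjoint pairs, the second is at most

$$\bigl(\Delta n^{2\gamma}n^{\delta-1}+\Delta n\cdot n^{2\delta-2}\bigr)^j\le n^{(3\delta-1)j}.\qquad\square$$

Let $t^*$ be the first time $t\ge N$ at which the state is not thin, or $n^4$ if that is smaller.

**Lemma 10** *Fix $\varepsilon>0$. W.h.p., the following hold.*

*(i) $X$ is empty at time $N$.*

*(ii) $|U|\le n^{2\gamma}$ at time $t^*$.*

*(iii) The first $t^*$ steps use at most $e^{(1+\varepsilon)\Lambda}+n^{12}e^{C/\lambda}$ constructions.*

**Proof:** By Lemma 2, after $N$ blind steps from any state, the bits are active independently, each with probability at most $n^{3\gamma/2-1}$.

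For (i), fix an adjacent pair $J$ and a regular state. For each assignment $c$ of $J$, (6) gives

$$\frac{P_p(x_J=c\mid A)}{P_p(x_J=c)}\le\frac{P_p(f\ge f(x^*)-2D)}q=1+O(N^{-5}).$$

(At time $0$, the left-hand side is $1$.) The $p_i$ with $i\in J$ depend only on the accepted values on $J$. Hence the probability that all states up to time $N$ are regular and both bits are then active is at most $(1+O(N^{-5}))^Nn^{3\gamma-2}$. Summing over $O(n)$ pairs and using Lemma 4 proves (i).

Next, put $M:=\sum_{t=N}^{t^*}q_t^{-1/2}$. Given the state at time $N$, Lemma 8 implies

$$E(M)\le q_N^{-1/2}+\tfrac12E(M)+6n^{11/2}e^{C/(2\lambda)}.$$

By Markov's inequality, w.h.p.

$$M\le\bigl(q_N^{-1/2}+n^{11/2}e^{C/(2\lambda)}\bigr)\ln n.\tag{9}$$

With Lemma 4, this gives $L_t\le2Nh+C/\lambda+O(\ln n)\le N^2$ for all $t\le t^*$.

After $N$ blind steps, $|U|>n^{2\gamma}$ has probability at most $2^{-n^{2\gamma}}$. Apply (1) to each window of $N$ steps ending at a time in $[N,n^4]$. The probability that some window has $L\le N^2$ throughout and ends with $|U|>n^{2\gamma}$ is at most $n^4e^{N^3}2^{-n^{2\gamma}}=o(1)$. This proves (ii).

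Given the accepted solutions, the expected cost of the first $t^*$ steps is at most $\sum_{t<N}e^{L_t}+M^2$. We may assume $\varepsilon\le1$. By Theorem 6, w.h.p. $L_t\le(1+\varepsilon/2)\max\{\Lambda,\ln n\}$ for $t\le N$. Also $\ln N=o(\max\{\Lambda,\ln n\})$. Now (9) and Markov's inequality with a factor $\ln n$ prove (iii). $\square$

Reaching a local optimum may take so many steps that collisions do occur. We show that the interacting bits saturate before many of them accumulate.

**Theorem 11** *Let $f$ be sparse, $C/\ln n\le\lambda=o(1)$, and $\varepsilon>0$ fixed. W.h.p., $T_{\rm loc}\le e^{(1+\varepsilon)\Lambda}+n^{13}$.*

**Proof:** We first count steps, using an argument of Kötzing, Neumann, Sudholt and Wagner (2011). Map each solution of value $f(x^*)$ that is not locally optimal to a better Hamming neighbor. This divides its probability by at most $n$, and each image has at most $n$ preimages. Hence a step yields a local optimum or a strict improvement with probability at least $1/(n^2+1)$. There are at most $Dn$ improvements, so w.h.p. $n^4$ steps suffice. Since $e^{C/\lambda}\le n$, Lemma 10 reduces the theorem to showing that w.h.p. $|X|\le m$ at time $t^*$. This forces $t^*=n^4$.

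Divide the steps from time $N$ to $t^*$ into phases. A phase starts with $X=\emptyset$ and ends at the next time with $X=\emptyset$, or at time $t^*$. It suffices to show that, except with probability $O(n^{-5})$, a phase lasts at most $n^{1/4}$ steps and has $|X|\le m$ throughout.

Consider the first $\lfloor n^{1/4}\rfloor$ steps of a phase, or all of them if it is shorter. Let $K_t$ be the maximum number of disjoint collisions in step $t$. By Lemma 9, the conditional expectation of $n^{K_t/2}$ is at most $1+2n^{-1/4}$. Thus $\sum_tK_t\le9$, except with probability at most $e^2n^{-5}$. The collisions of step $t$ involve at most $4\Delta K_t$ bits. Hence $\sum_tK_t\le9$ implies $|X|\le36\Delta=m$ during these steps.

It remains to bound the length of the phase. Consider a thin state with $X\ne\emptyset$. The neighbors of $X$ outside $X$ are saturated. Let $f_X$ be the sum of the terms meeting $X$, with these neighbors fixed as in $x^*$. Call a step *good* if it has a collision, or $x_X=x_X^*$, or $f_X(x_X)>f_X(x_X^*)$. We claim that

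$$\operatorname{Prob}(\text{the step is good})\ge P_p(x_X=x_X^*).\tag{10}$$

To see this, condition on all bits outside $X$. If a neighbor of $X$ differs from $x^*$, there is a collision. Otherwise, acceptance means $f_X(x_X)\ge y$ for some $y$. If $y>f_X(x_X^*)$, the step is certainly good. If not, conditioning on acceptance cannot decrease the probability of $x_X=x_X^*$. This proves (10).

A good step is an *advance* if it has a collision, ends the phase, shrinks $X$ or increases $f_X$. Any other good step repeats $x_X^*$. If the last $j$ accepted solutions agree on $X$, then $j<W$, and the right-hand side of (10) is at least $(1-e^{-\lambda j})^m$. Hence a run of good steps leads to an advance within $W$ steps with probability at least

$$\prod_{j\ge1}(1-e^{-\lambda j})^m\ge\exp\Bigl(m\int_0^\infty\ln(1-e^{-\lambda u})\,du\Bigr)\ge e^{-2m/\lambda}.$$

Without collisions, $X$ cannot grow. While $X$ stays the same, so does $f_X$, which takes at most $Dm+1$ values. Thus $m(Dm+1)$ such runs in succession force a collision or the end of the phase. Within $O(\ln^2n)$ steps, one of these events therefore occurs with probability at least

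$$\exp\bigl(-2m^2(Dm+1)/\lambda\bigr)\ge n^{-1/8},$$

because $C\ge16m^2(Dm+1)$. By Chernoff bounds, the probability that the phase survives $n^{1/4}$ steps with collisions in at most nine of them is $\exp(-n^{\Omega(1)})$. $\square$

For the target $\bar f+n^\alpha$, no collision occurs at all. This permits much smaller evaporation factors.

**Theorem 12** *Let $f$ be sparse, $n^{-\beta}\le\lambda=o(1)$, and $\varepsilon>0$ fixed. W.h.p., $T_\alpha\le e^{(1+\varepsilon)\Lambda}+n^{12}e^{C/\lambda}$.*

**Proof:** Consider the $\lfloor n^{1-4\delta}\rfloor$ steps after time $N$, stopped at $t^*$. By Lemma 9, w.h.p. none has a collision. By Lemma 10, $X$ then stays empty and all these states are thin.

Lemma 9 also bounds the expected Hamming distance of consecutive accepted solutions by $n^{2\gamma}+n^\delta\le2n^\delta$. So w.h.p. they all lie within distance $n^{1-2\delta}$ of $x^N$. Changing one bit affects at most $\Delta+1$ flips. By Lemma 4, every solution within twice this distance of $x^N$ therefore has $\Omega(n)$ improving flips.

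In such a state, let $B$ be the set of solutions of value $f(x^*)$ within distance $4n^\delta$ of $x^*$. By Markov's inequality,

$$P_p(B\mid A)+P_p(f>f(x^*)\mid A)\ge1/2.$$

Each $y\in B$ has $\Omega(n)$ improving flips at positions where it agrees with $x^*$. Each flip divides the probability by at most $n$, and each result arises from at most $4n^\delta+1$ points $y$. Hence $P_p(f>f(x^*))=\Omega(n^{-\delta})P_p(B)$, and the step is a strict improvement with probability $\Omega(n^{-\delta})$.

By Chernoff bounds, w.h.p. there are $\Omega(n^{1-5\delta})\ge2n^\alpha$ improvements. Since $f(x^N)>\bar f-n^\alpha$, the target is reached before time $t^*$. Lemma 10(iii) completes the proof. $\square$

### 4.3 The Phase Transition

We now express the bounds in terms of $\rho$.

**Theorem 13** *Let $f$ be sparse and $\rho^*:=n^{-1}\min_j(w_j\ln^jn)^{-1/(2j-1)}$. If $\rho=o(\rho^*)$, then w.h.p. $T_{\rm loc}=n^{\omega(1)}$. There is a constant $C'=C'(k,d)$ such that w.h.p. $T_{\rm loc}\le2n^{13}$ if $C'\rho^*\le\rho=o(1/n)$.*

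**Proof:** We have $1/\ln n\le n\rho^*=o(1)$. Write $\lambda=y\,n\rho^*$. The minimum in Lemma 3 equals $\ln n$ for $y=1$, and its $j$th term is proportional to $y^{-(2-1/j)}$. Hence $\Lambda=\Omega((\ln n)/y)$ for $y\le1$ and $\Lambda=O((\ln n)/y)$ for $y\ge1$. Apply Theorems 7 and 11. $\square$

For functions of pure order $j\ge2$, we have $1/\lambda=o(\Lambda)$, and the bounds determine the leading constant of the exponent.

**Corollary 14** *Let $f$ be sparse with $w_j=1$ for a fixed $j\ge2$, and let $\rho=o(1/n)$. Then $T_{\rm loc}$ is polynomially bounded w.h.p. if and only if $\rho=\Omega(\rho^*)$, where $\rho^*=1/(n(\ln n)^{j/(2j-1)})$. If $C/(n\ln n)\le\rho=o(\rho^*)$, then w.h.p.*

$$\ln T_{\rm loc}=\Bigl(\frac{c_j}4+o(1)\Bigr)(n\rho)^{-(2-1/j)}.$$

*The same formula holds for $\ln T_\alpha$ if $n^{-1-\beta}\le\rho=o(\rho^*)$.*

**Proof:** By Lemma 3 and $\lambda=(2+o(1))n\rho$, the right-hand side equals $\Lambda$. It is $O(\ln n)$ exactly if $\rho=\Omega(\rho^*)$, and in that case $\lambda\ge C/\ln n$ for large $n$. The claims follow from Theorems 7, 11 and 12. For the "only if" direction, pass to a subsequence with $\rho=o(\rho^*)$. $\square$

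The case $j=2$ covers Max-Cut and $\pm1$ spin glasses on bounded-degree graphs without isolated vertices, with $c_2/4=0.1352\ldots$ for every such instance. For general $j$, divide the bits into blocks of size $j$ and count the blocks of odd parity. This function has $w_j=1$, and all its local optima are global. Thus every level of the hierarchy also occurs as a threshold for the optimization time.

## Conclusions

On sparse functions, the phase transition of the 1-ANT is determined by the distribution of the variance over the Walsh orders. Functions without a linear part need asymptotically larger evaporation factors than OneMax, because genetic drift must first create a linear part for the update to exploit.

Some questions remain open. For $\lambda<C/\ln n$, we have a lower bound on $T_{\rm loc}$ but no matching upper bound. Our bounds hold with high probability and do not determine expected runtimes. We have not treated $\rho=\Omega(1/n)$ or unbounded degrees, and we have not optimized the polynomial terms.

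## A Appendix

### Local Sums

The arguments here are the standard method of cumulants and Cramér's change of measure. We include them because our errors must scale with the variance, which can be much smaller than the number of terms.

A *local sum of size $V$* is a finite sum $H=\sum_iH_i$ of functions of independent random variables such that each term reads $O(1)$ variables, each variable is read by $O(1)$ terms, $|H_i|=O(1)$, and $\sum_iE|H_i|=O(V)$.

We use the following bound of Féray, Méliot and Nikeghbali (2016, Chapter 9). Suppose that $M$ random variables are bounded by $b$ in absolute value and have a dependency graph of maximum degree $\Delta'$. This means that disjoint subfamilies with no edge between them are independent. Then the $r$th cumulant of their sum is at most $2^{r-1}r^{r-2}M(\Delta'+1)^{r-1}b^r$ in absolute value.

**Lemma 15** *Let $H$ be a local sum of size $V$. There is a constant $c>0$ such that, for complex $|\zeta|\le c$,*

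$$\ln E\bigl(e^{\zeta(H-E(H))}\bigr)=\zeta^2\operatorname{Var}(H)/2+O(|\zeta|^3V),$$

*with an analytic logarithm. Moreover, $\operatorname{Prob}(|H-E(H)|\ge y)\le2e^{-\Omega(y^2/V)}$ for $0\le y\le V$.*

**Proof:** By the cumulant bound, the power series of $G(\zeta):=\ln E(e^{\zeta H})$ converges on $|\zeta|\le3c$ for some constant $c>0$. Split the terms into $O(1)$ classes of independent variables. On that disk, Hölder's inequality gives

$$\operatorname{Re}G(\zeta)\le\ln E\Bigl(\exp\Bigl(3c\sum_i|H_i|\Bigr)\Bigr)=O\Bigl(\sum_iE|H_i|\Bigr)=O(V).$$

Since $G(0)=0$, the Borel–Carathéodory theorem gives $|G|=O(V)$ on $|\zeta|\le2c$. By Cauchy's estimates, the $r$th Taylor coefficient is $O(V(2c)^{-r})$. This proves the expansion and $\operatorname{Var}(H)=O(V)$. The tail bound follows from Markov's inequality, with $\zeta$ a small constant multiple of $\pm y/V$. $\square$

**Lemma 16** *Suppose in addition that $\operatorname{Var}(H)=\Theta(V)$ and $V\to\infty$. Let $F:=(H-E(H))/\sqrt{\operatorname{Var}(H)}$. For $y\le V^{1/8}$, both $\operatorname{Prob}(F\ge y)$ and $\operatorname{Prob}(F>y)$ equal*

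$$(1-\Phi(y))\bigl(1+O((1+\max\{y,0\})V^{-1/8})\bigr).$$

**Proof:** By Lemma 15, $\ln E(e^{\zeta F})=\zeta^2/2+r(\zeta)$ on a disk of radius $\Omega(\sqrt V)$, where $r(\zeta)=O(|\zeta|^3/\sqrt V)$ and $r'(\zeta)=O(|\zeta|^2/\sqrt V)$.

Let $y\ge0$ and tilt the distribution by $e^{yF}$. For $|u|\le V^{1/8}$, the characteristic function of $F-y$ under the tilted distribution is

$$\exp\bigl(-u^2/2+r(y+iu)-r(y)\bigr)=e^{-u^2/2}\bigl(1+O(|u|V^{-1/4})\bigr).$$

By the smoothing inequality (Feller, 1971, Chapter XVI.3), its distribution function is uniformly within $O(V^{-1/8})$ of $\Phi$. Taking $y=0$ proves the lemma for all negative arguments.

For $y\ge0$, the function $u\mapsto e^{-yu}1_{u\ge0}$ has total variation at most $2$. Undoing the tilt therefore gives

$$\operatorname{Prob}(F\ge y)=e^{-y^2/2+r(y)}\Bigl(e^{y^2/2}(1-\Phi(y))+O(V^{-1/8})\Bigr).$$

The same holds for $F>y$. The claim follows from $r(y)=O(V^{-1/8})$ and $e^{y^2/2}(1-\Phi(y))=\Omega(1/(1+y))$. $\square$
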